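# ORACLE INEQUALITIES FOR ROBUST PCA AND MATRIX COMPLETION WITHOUT A CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L_0$ be a $\mu$-incoherent $n\times n$ matrix of rank $r$ with arbitrary singular values. Each entry is observed with probability $p$, and each observed entry is grossly corrupted with probability $\rho\le c_0$. We construct a polynomial-time estimator such that, if $np\gtrsim\mu r\log^3n+\rho\mu^2r^2$, then $\|\hat L-L_0\|_F\lesssim p^{-1/2}\|N\|_F$ simultaneously for every noise $N$ on the uncorrupted observations. This is the error of an oracle that knows the corrupted positions and the tangent space at $L_0$. The factor lost does not depend on the dimension, the rank or the condition number. For Gaussian noise and symmetric corruptions we obtain $\|\hat L-L_0\|_F^2\lesssim\sum_j\min\{\sigma_j^2(L_0),n\sigma^2/p\}$. We also settle a conjecture of Yin and Li on compressed sensing of low-rank plus sparse matrices. Under standard identifiability conditions, their oracle inequality is attained in polynomial time, but the nuclear norm plus $\ell_1$ model can miss it by a factor $n^{1/3}/\log n$ for every choice of its parameters.

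*Mathematics subject classification:* 94A12, 62H12, 15A83, 90C22.

*Key words:* Robust PCA, Matrix completion, Oracle inequality, Corrupted compressed sensing, Restricted isometry property.

## 1. Introduction

### 1.1. The robust PCA problem

Robust principal component analysis (PCA) is the matrix counterpart of corrupted compressed sensing. One wants to recover a low-rank matrix $L_0\in\mathbb R^{n\times n}$ from the entries

$$Y_{ij}=L_0(i,j)+S_0(i,j)+e_{ij},\qquad (i,j)\in O, \tag{1.1}$$

or from the linear measurements

$$b=\mathcal A(L_0+S_0)+e\in\mathbb R^m. \tag{1.2}$$

Here $S_0$ is sparse with arbitrarily large entries, and $e$ is noise. When $S_0=0$, the model (1.1) is noisy matrix completion. Since $L_0$ cannot be identified if it is itself sparse, one makes the following assumption.

**Definition 1.1.** Let $\mu,r\ge1$. The matrix $L_0$ is $(\mu,r)$-incoherent if $L_0=PL_0Q$ for orthogonal projections $P,Q$ of rank at most $r$ whose diagonal entries are at most $\beta:=\mu r/n$.

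The standard estimator is the convex model

$$\min_{L,S}\ \tfrac12\|b-\mathcal A(L+S)\|_2^2+\lambda\|L\|_*+\tau\|S\|_1, \tag{1.3}$$

or a constrained form of it, and its noiseless theory is well developed. It tolerates a fraction $c/(\mu r)$ of adversarial errors in each row and column [10, 19]. Under an additional joint incoherence condition, it tolerates a constant fraction of randomly placed errors [4, 25]. The model (1.2) was studied by Wright *et al.* [33] and by Tanner and Vary [31].

### 1.2. Oracle inequalities

An oracle inequality compares an estimator with one that is told the structure of the unknown. Candès and Tao [7] proved such a bound for sparse vectors. Candès and Plan [6] obtained the bound $\sum_j\min\{\sigma_j^2(L_0),n\sigma^2\}$ for uncorrupted Gaussian measurements of a matrix. Yin and Li [34] treated vectors with corrupted measurements. In their Remark 2.4, starting from the convex model of [31], they conjectured an inequality of the form

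$$\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\lesssim\sum_j\min\{\sigma_j^2(L_0),n\sigma^2\}+\sum_{i,j}\min\{S_0(i,j)^2,\sigma^2\log n\}. \tag{1.4}$$

We have squared the entries of $S_0$, as homogeneity requires, and displayed the logarithm that also occurs in their vector bounds.

The conjecture belongs to an older question: can an efficient method for (1.1) be as stable as the oracle? Earlier answers are of four kinds.

*Bounds with a dimension factor.* For noise of norm $\delta$, the oracle error in matrix completion is of order $p^{-1/2}\delta$. The bound of Candès and Plan [5] is larger by a factor $\sqrt n$, and that of Zhou *et al.* [36] for robust PCA is larger by a factor $n$. Krahmer and Stöger [23] showed that dimension factors do occur for nuclear norm minimization.

*Bounds with a spikiness term.* The estimates in [1, 17, 22, 28] contain $\|L_0\|_\infty$. They do not tend to zero with the noise.

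*Bounds with a condition number.* The results in [13, 14, 21, 35] depend on $\kappa=\sigma_1(L_0)/\sigma_r(L_0)$. The closest to ours is that of Chen, Fan, Ma and Yan [14], which is optimal for bounded $r$ and $\kappa$. It assumes $np\gtrsim\kappa^4\mu^2r^2\,\mathrm{polylog}\,n$, a corruption rate $\rho\lesssim1/(\kappa^3\mu r\log n)$, random signs, and that $\sigma_r(L_0)$ lies above the noise level.

*Bounds with additional powers of the rank.* The method of Cherapanamjeri *et al.* [15] uses $\mu^2r^2n$ samples up to logarithms and needs $\rho\lesssim1/(\mu r)$. For matrix completion, Kelner *et al.* [20] lose a factor of about $r^{3/2}$ in the error.

For fully observed matrices with few corruptions, Chai and Fan [9] obtain optimal rates by a nonconvex least squares problem over incoherent matrices.

### 1.3. Our contributions

We remove these four losses at once. Our sampling condition is

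$$\rho\le c_0,\qquad np\ \ge\ C_0\big(\mu r\log^3n+\rho\mu^2r^2\big), \tag{1.5}$$

where $c_0=10^{-6}$ and $C_0$ is a large absolute constant.

1. For arbitrary noise, a polynomial-time estimator attains the oracle error up to an absolute constant (Theorem 2.1). To our knowledge this is new even for matrix completion, where (1.5) is optimal up to logarithms.
2. For Gaussian noise, we obtain the inequality of [6] from sampled and corrupted entries (Theorem 3.1).
3. The conjectured inequality (1.4) is attained in polynomial time from $O(rn+s\log(en^2/s))$ measurements, where $s$ is the sparsity of $S_0$ (Theorem 3.2). It is false for the model (1.3) (Theorem 3.3).

The main new step is Lemma 2.4. From any matrix within distance $\Delta$ of $L_0$, it computes a *convex* set of diameter $O(\Delta)$ that contains $L_0$. Differences of points of this set lie in a multiple of one fixed set, on which entry sampling is almost isometric. No spectral gap and no dual certificate are used.

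Several ingredients have earlier sources. Trimming in a metric weighted by singular values is related to the scaled projection of [32]. Our factorization constraints are of the local max-norm type [18]. The spectral bound for Hadamard products is used in [3], and selecting weights by a semidefinite program is familiar from robust statistics [16]. The entropy estimate uses sign sketches [11], and the chaining argument follows [30].

### 1.4. Organization and notations

Section 2 treats arbitrary noise, Section 3 treats Gaussian noise, and Section 4 contains comments.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The rows of a matrix $Z$, viewed as column vectors, are $z_i$. The symbol $\circ$ is the entrywise product, $J$ is the all-ones matrix, and $1_\Omega$ is the indicator matrix of $\Omega$. We put

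$$\|H\|_\Omega^2=p^{-1}\sum_{(i,j)\in\Omega}H_{ij}^2 .$$

The tangent space is $T=\{PA+BQ:A,B\in\mathbb R^{n\times n}\}$, and $\mathbb B_T$ is its Frobenius unit ball. The letters $c,C$ and the signs $\lesssim,\gtrsim$ refer to absolute constants. We assume $n\ge2$ and fix $\theta=10^{-5}$.

Every estimator receives $\beta$, $p$, an accuracy $\varepsilon>0$, and an upper bound $R_0$ on the Frobenius norm of the unknown. We call it *polynomial-time* if it consists of singular value decompositions and semidefinite programs whose number and size are polynomial in the dimensions and in $\log(R_0/\varepsilon)$. As usual, we describe it with exact minimizers.

## 2. Oracle Inequality for Arbitrary Noise

We allow random and adversarial corruptions together.

**Definition 2.1.** In the $(p,\rho)$ model, $O$ contains each position independently with probability $p$. The corrupted set is $\Omega=\Omega_1\cup\Omega_2\subset O$, where:

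* $\Omega_1$ contains each position independently with probability at most $\rho p$;
* $\Omega_2$ is any set, possibly depending on all the data, with at most $c_0pn/(\mu r)$ positions in each row and each column.

**Theorem 2.1.** *Let $L_0$ be $(\mu,r)$-incoherent, and consider the $(p,\rho)$ model under the condition (1.5). There is a polynomial-time estimator $\hat L$, computed from $(Y_{ij})_{(i,j)\in O}$, with the following property. With probability at least $1-Cn^{-3}$, for every $\Omega_2$ and every $Y\in\mathbb R^{n\times n}$,*

$$\|\hat L-L_0\|_F\le\max\big\{24\,\|Y-L_0\|_{O\setminus\Omega},\ \varepsilon\big\}. \tag{2.1}$$

**Remark 2.1.** The estimator does not know $\Omega$ or the noise level. Since $Y$ is arbitrary, the theorem also covers approximately low-rank data. Only $\beta$ enters the proof, so rectangular matrices are covered by padding with zeros.

**Remark 2.2.** The first term in (1.5) is necessary up to $\log^2n$, even without noise or corruption [8]. The second term reflects the computational barrier observed by Chen [12]. Take $p=1$ and a fixed $\rho>0$, and let $Y$ be the adjacency matrix of a random bipartite graph of density $\rho$ with a planted $k\times k$ biclique. The indicator $L_0$ of the biclique has $\mu r=n/k$, and $Y=L_0$ outside $\Omega_1$. Theorem 2.1 therefore finds the biclique when $k\ge C\sqrt n$. Any exponent below $2$ on $\mu r$ in (1.5) would find bicliques of size $n^{1/2-c}$, contrary to the planted clique conjecture.

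### 2.1. Auxiliary results on sampling

Define

$$\mathcal Z=\{Z\in\mathbb R^{n\times n}:\ \|Z\|\le1,\ \max_i\|z_i\|_2^2\le\beta\},\qquad \mathcal F=\{ZF^\top:\ Z\in\mathcal Z,\ \|F\|_F\le1\},$$

$$\mathcal M=\{M:\ M\in\mathcal F,\ M^\top\in\mathcal F\},\qquad \mathcal H=\mathbb B_T+\mathcal M .$$

A matrix $M$ belongs to $\mathcal F$ if and only if there are $G,G'$ with

$$\begin{bmatrix}G&M\\M^\top&G'\end{bmatrix}\succeq0,\qquad G\preceq I,\qquad \max_iG_{ii}\le\beta,\qquad \operatorname{tr}G'\le1 .$$

In one direction take $G=ZZ^\top$ and $G'=FF^\top$. In the other, write $M=G^{1/2}KG'^{1/2}$ with $\|K\|\le1$. Thus $\mathcal M$ is a symmetric convex set described by semidefinite constraints, and $\mathcal H$ is symmetric and convex.

The projection of a matrix unit $e_ie_j^\top$ onto $T$ has squared norm at most $P_{ii}+Q_{jj}\le2\beta$. Hence

$$\|H\|_F\le2,\qquad \|H\|_\infty\le3\sqrt\beta\qquad\text{for all }H\in\mathcal H. \tag{2.2}$$

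Let $\mathcal N(\mathcal H,t)$ be the least number of $\|\cdot\|_\infty$-balls of radius $t$ that cover $\mathcal H$.

**Lemma 2.1.** *For every $t>0$, $\ \log\mathcal N(\mathcal H,t)\le C\beta t^{-2}\log n$.*

*Proof.* It suffices to treat $\mathbb B_T$ and $\mathcal M$ separately. Let $G_T$ be a standard Gaussian vector in $T$. The dual Sudakov inequality [24, Section 3.3] states that $\log\mathcal N(\mathbb B_T,t)\le C(\mathbb E\|G_T\|_\infty/t)^2$. The entries of $G_T$ have variance at most $2\beta$, which gives the bound for $\mathbb B_T$.

For $M\in\mathcal M$ we have two factorizations

$$M_{ij}=\langle z_i,f_j\rangle=\langle f_i',z_j'\rangle,\qquad \|z_i\|_2^2,\ \|z'_j\|_2^2\le\beta,\qquad \sum_j\|f_j\|_2^2,\ \sum_i\|f'_i\|_2^2\le1. \tag{2.3}$$

We encode $M$, up to a small entrywise error, by a short record. Put

$$k_j=\lfloor\beta\|f_j\|_2^2/t^2\rfloor,\qquad k_i'=\lfloor\beta\|f'_i\|_2^2/t^2\rfloor .$$

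Each of these two sequences has sum at most $K=\beta/t^2$. If $\min\{k'_i,k_j\}=0$, then $|M_{ij}|\le t$, and we approximate this entry by $0$.

Append one new coordinate for the vectors $z_i,z_j'$ and another for the vectors $f_j,f_i'$. Without changing the inner products in (2.3), we can then arrange that $\|z_i\|_2^2=\|z'_j\|_2^2=\beta$, that $\|f_j\|_2^2=2k_jt^2/\beta$ when $k_j\ge1$, and that $\|f'_i\|_2^2=2k'_it^2/\beta$ when $k'_i\ge1$. The remaining entries satisfy

$$M_{ij}=t\sqrt{2k_j}\,\cos\angle(z_i,f_j)=t\sqrt{2k'_i}\,\cos\angle(f'_i,z'_j).$$

Let $\ell=\lceil2\log n\rceil$, and draw independent standard Gaussian vectors $g_1,g_2,\dots$. The record consists of:

* the integers $k_i'$ and $k_j$;
* for each row $i$, the signs of $\langle g_a,z_i\rangle$ and $\langle g_a,f_i'\rangle$ for $a\le\ell k_i'$;
* for each column $j$, the signs of $\langle g_a,f_j\rangle$ and $\langle g_a,z_j'\rangle$ for $a\le\ell k_j$.

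Suppose that $1\le k_j\le k_i'$. The record determines the fraction $\varphi_{ij}$ of indices $a\le\ell k_j$ for which $\langle g_a,z_i\rangle$ and $\langle g_a,f_j\rangle$ have different signs. Its mean is $\angle(z_i,f_j)/\pi$. By Hoeffding's inequality, it is within $k_j^{-1/2}$ of its mean except with probability $2e^{-2\ell}\le2n^{-4}$. In that case

$$\big|M_{ij}-t\sqrt{2k_j}\cos(\pi\varphi_{ij})\big|\le\sqrt2\,\pi t\le5t .$$

If $1\le k'_i<k_j$, use the second factorization in the same way. By a union bound, some record approximates all the entries within $5t$. There are at most $(n+1)^{2K}2^{4\ell K}$ records, so $\log\mathcal N(\mathcal M,5t)\le CK\log n$. □

**Lemma 2.2.** *Let $O$ contain each position independently with probability $p\ge C\beta\log^3n$. With probability at least $1-n^{-4}$,*

$$\zeta:=\sup_{H\in\mathcal H}\big|\|H\|_O^2-\|H\|_F^2\big|\le\theta .$$

*Proof.* By symmetrization, $\mathbb E\zeta\le2p^{-1}\mathbb E\sup_H|\sum_O\epsilon_{ij}H_{ij}^2|$, where the $\epsilon_{ij}$ are independent signs. Given $O$, this process is subgaussian for the metric

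$$\Big(\sum_O(H_{ij}^2-H_{ij}'^2)^2\Big)^{1/2}\le2\sqrt{p(4+\zeta)}\,\|H-H'\|_\infty .$$

We apply Dudley's inequality. For $t\ge\sqrt\beta/n$ we use Lemma 2.1. For smaller $t$ we use $\mathcal N(\mathcal H,t)\le(1+3\sqrt\beta/t)^{n^2}$, which follows from (2.2). This gives

$$\int_0^{3\sqrt\beta}\sqrt{\log\mathcal N(\mathcal H,t)}\,dt\le C\sqrt{\beta\log^3n},\qquad\text{and so}\qquad \mathbb E\zeta\le C\sqrt{\frac{\beta\log^3n}{p}}\,\sqrt{4+\mathbb E\zeta}.$$

Hence $\mathbb E\zeta\le C\sqrt{\beta\log^3n/p}$.

The variable $\zeta$ is a supremum of absolute values of sums of independent centered terms. Talagrand's inequality [27] states that, if the terms are bounded by $a$ and each sum has variance at most $v$, then $\zeta\le C(\mathbb E\zeta+\sqrt{vx}+ax)$ with probability at least $1-e^{-x}$. By (2.2) we may take $a=9\beta/p$ and $v=36\beta/p$. The choice $x=4\log n$ finishes the proof. □

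We shall also use the following result of Bandeira and van Handel [2, Corollary 3.12 and Remark 3.13]. If an $n\times n$ matrix $\Gamma$ has independent centered entries, bounded by $a$ and of variance at most $v$, then with probability at least $1-n^{-4}$,

$$\|\Gamma\|\le C\big(\sqrt{nv}+a\sqrt{\log n}\big). \tag{2.4}$$

**Definition 2.2.** A pair $\Omega\subset O$ is *admissible* if the following three conditions hold.

* **(A1)** $\big|\|H\|_O^2-\|H\|_F^2\big|\le\theta$ for all $H\in\mathcal H$.
* **(A2)** $\|H\|_\Omega^2\le\theta\|H\|_F^2$ for all $H\in T$.
* **(A3)** $p^{-1}1_\Omega\le\theta J+\Xi$ entrywise, for some $\Xi$ with $\|\Xi\|\le\theta/\beta$.

**Lemma 2.3.** *Under (1.5), with probability at least $1-3n^{-4}$, the pair in the $(p,\rho)$ model is admissible for every $\Omega_2$. If $p=1$ and $\Omega_1=\emptyset$, the pair is always admissible, and (1.5) is not needed.*

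*Proof.* Condition (A1) is Lemma 2.2, and it is trivial when $p=1$.

Enlarge $\Omega_1$ to a set that contains each position independently with probability $\theta p/4$. Lemma 2.2 at this sampling rate gives $\|H\|_{\Omega_1}^2\le(\theta/2)\|H\|_F^2$ on $T$.

Next, every $H\in T$ is an orthogonal sum of $H_1=PH$ and $H_2=(I-P)HQ$. The square of an entry of $H_1$ is at most $\beta$ times the squared norm of its column. The same holds for $H_2$ with rows. Since $\Omega_2$ has at most $c_0p/\beta$ positions in each row and column, $\|H\|_{\Omega_2}^2\le2c_0\|H\|_F^2$. This proves (A2).

For (A3), take $\Xi=p^{-1}(1_{\Omega_1}-\mathbb E1_{\Omega_1}+1_{\Omega_2})$. We have $\|1_{\Omega_2}\|\le c_0p/\beta$. Therefore (2.4) and (1.5) give

$$\beta\|\Xi\|\le C\sqrt{\rho n\beta^2/p}+C\beta\sqrt{\log n}/p+c_0\le\theta .$$

If $\Omega_1=\emptyset$, only the deterministic estimates for $\Omega_2$ are needed. □

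### 2.2. Auxiliary results on one step of the estimator

Given a matrix $X$ and a radius $\Delta>0$, we compute a new matrix $X^+$ in three stages.

**(i) Localization.** Take a singular value decomposition $X=U\Sigma V^\top$ with $n\times n$ factors. Let

$$\tilde U\in\arg\min_{Z\in\mathcal Z}\|(U-Z)\Sigma\|_F,\qquad \tilde V\in\arg\min_{Z\in\mathcal Z}\|(V-Z)\Sigma\|_F,\qquad \tilde X=\tilde U\Sigma\tilde V^\top .$$

Put $\mathcal G=\{A\in\mathcal Z:\|A\Sigma\|_F\le\Delta\}$ and

$$\mathcal K=\big\{A\Sigma\tilde V^\top+\tilde U\Sigma B^\top+M:\ A,B\in2\mathcal G,\ M\in5\Delta\mathcal M\big\}.$$

**(ii) Selection of outliers.** Let $\mathcal W$ be the set of $w\in[0,1]^{n\times n}$, vanishing outside $O$, for which there are $\Xi$ and $\gamma_i,\gamma'_j\ge0$ such that

$$p^{-1}w\le\theta J+\Xi\ \text{ entrywise},\qquad\|\Xi\|\le\theta/\beta, \tag{2.5}$$

$$p^{-1}\Sigma\tilde V^\top\operatorname{diag}(w_{i\cdot})\tilde V\Sigma\preceq11\theta\Sigma^2+\gamma_iI\ \text{ for all }i,\qquad\beta\sum_i\gamma_i\le16\theta\Delta^2, \tag{2.6}$$

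$$p^{-1}\Sigma\tilde U^\top\operatorname{diag}(w_{\cdot j})\tilde U\Sigma\preceq11\theta\Sigma^2+\gamma'_jI\ \text{ for all }j,\qquad\beta\sum_j\gamma'_j\le16\theta\Delta^2. \tag{2.7}$$

With $D=Y-\tilde X$, choose $w\in\mathcal W$ to minimize $\sum_O(1-w_{ij})D_{ij}^2$.

**(iii) Least squares.** Choose $\hat H\in\mathcal K$ to minimize $\|(J-w)\circ D-\hat H\|_O$, and put $X^+=\tilde X+\hat H$.

All these minimizations are feasible semidefinite programs of polynomial size, and they use only the observed entries of $Y$.

**Lemma 2.4.** *If $\|X-L_0\|_F\le\Delta$, then $L_0-\tilde X\in\mathcal K$ and $\mathcal K\subset13\Delta\mathcal H$.*

*Proof.* We have $PU\in\mathcal Z$ and

$$\|(U-PU)\Sigma\|_F=\|(I-P)(X-L_0)\|_F\le\Delta .$$

So $\|(U-\tilde U)\Sigma\|_F\le\Delta$ by minimality, and the same argument applies to $V$. The triangle inequality gives

$$A_0:=PU-\tilde U\in2\mathcal G,\qquad B_0:=QV-\tilde V\in2\mathcal G. \tag{2.8}$$

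For any $A,B\in2\mathcal G$, the two factorizations $A\Sigma B^\top=A(B\Sigma)^\top=(A\Sigma)B^\top$ show that

$$A\Sigma B^\top\in4\Delta\mathcal M. \tag{2.9}$$

Since $P,Q\in\mathcal Z$, we also have $P(L_0-X)Q\in\Delta\mathcal M$. Now $PXQ=(\tilde U+A_0)\Sigma(\tilde V+B_0)^\top$, and therefore

$$L_0-\tilde X=A_0\Sigma\tilde V^\top+\tilde U\Sigma B_0^\top+\big[A_0\Sigma B_0^\top+P(L_0-X)Q\big]\in\mathcal K .$$

For the second claim, let $A\in2\mathcal G$. By (2.8) and (2.9),

$$A\Sigma\tilde V^\top=A\Sigma V^\top Q-A\Sigma B_0^\top\in2\Delta\mathbb B_T+4\Delta\mathcal M .$$

The term $\tilde U\Sigma B^\top$ is treated in the same way. Thus $\mathcal K\subset4\Delta\mathbb B_T+13\Delta\mathcal M\subset13\Delta\mathcal H$. □

The next lemma says that no allowed weight can hide an element of $\mathcal K$, and that the true corrupted set is an allowed weight.

**Lemma 2.5.** *(a) For all $w\in\mathcal W$ and $H\in\mathcal K$, we have $p^{-1}\sum_{i,j}w_{ij}H_{ij}^2\le800\,\theta\Delta^2$.*

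*(b) If $\|X-L_0\|_F\le\Delta$ and (A2) and (A3) hold, then $1_\Omega\in\mathcal W$.*

*Proof.* (a) Let $M\in\mathcal M$. By (2.3), $M_{ij}^2=\langle z_i\otimes f_i',\,f_j\otimes z_j'\rangle$. Hence

$$\|M\circ M\|_*\le\Big(\sum_i\|z_i\|_2^2\|f'_i\|_2^2\Big)^{1/2}\Big(\sum_j\|f_j\|_2^2\|z'_j\|_2^2\Big)^{1/2}\le\beta .$$

By (2.5), $p^{-1}\sum w_{ij}M_{ij}^2\le\theta\|M\|_F^2+\beta\|\Xi\|\le2\theta$. So the component in $5\Delta\mathcal M$ contributes at most $50\theta\Delta^2$.

For $A\in2\mathcal G$, condition (2.6) gives

$$p^{-1}\sum_{i,j}w_{ij}(A\Sigma\tilde V^\top)_{ij}^2\le11\theta\|A\Sigma\|_F^2+\sum_i\gamma_i\|a_i\|_2^2\le108\,\theta\Delta^2 .$$

Condition (2.7) gives the same bound for $\tilde U\Sigma B^\top$. Finally, $3(50+108+108)\le800$.

(b) Condition (2.5) is (A3). To check (2.6), fix a row $i$ and a vector $x\in\mathbb R^n$. By (2.8),

$$\tilde V\Sigma x=QV\Sigma x-B_0\Sigma x .$$

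Let $b_j$ be the rows of $B_0$, and put $\Phi_i=\sum_j\Xi_{ij}\,b_j(\Sigma b_j)^\top$. Apply (A2) to the matrix $e_i(QV\Sigma x)^\top\in T$, and apply (A3) to the second term. Since $\|B_0\|\le2$, we obtain

$$\begin{aligned}p^{-1}\sum_{j:(i,j)\in\Omega}(\tilde V\Sigma x)_j^2&\le2\theta\|\Sigma x\|_2^2+2\sum_j(\theta+\Xi_{ij})(b_j^\top\Sigma x)^2\\&\le10\theta\|\Sigma x\|_2^2+2(\Sigma x)^\top\Phi_ix\\&\le11\theta\|\Sigma x\|_2^2+\theta^{-1}\|\Phi_i\|_F^2\|x\|_2^2 .\end{aligned}$$

Take $\gamma_i=\theta^{-1}\|\Phi_i\|_F^2$. Then

$$\beta\sum_i\gamma_i\le\frac\beta\theta\,\|\Xi\|^2\sum_j\|b_j\|_2^2\|\Sigma b_j\|_2^2\le\frac\beta\theta\cdot\frac{\theta^2}{\beta^2}\cdot4\beta\cdot4\Delta^2=16\theta\Delta^2 .$$

This proves (2.6), and (2.7) follows by transposition. □

**Proposition 2.1.** *Let $\Omega\subset O$ be admissible, and put $\eta=\|Y-L_0\|_{O\setminus\Omega}$. If $\|X-L_0\|_F\le\Delta$ and $\Delta\ge6\eta$, then $\|X^+-L_0\|_F\le\Delta/2$.*

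*Proof.* Write $H_0=L_0-\tilde X$ and $N=Y-L_0$, so that $D=H_0+N$. Lemma 2.4 gives $H_0\in\mathcal K$. Put $q=800\theta\Delta^2$. By Lemma 2.5, both $p^{-1}\sum w_{ij}H_0(i,j)^2$ and $\|H_0\|_\Omega^2$ are at most $q$.

Comparing $w$ with the feasible point $1_\Omega$ in stage (ii) yields

$$p^{-1}\sum_\Omega(1-w_{ij})D_{ij}^2\le p^{-1}\sum_{O\setminus\Omega}w_{ij}D_{ij}^2\le2q+2\eta^2 .$$

Let $E=(J-w)\circ D-H_0$. It follows that $\|E\|_\Omega^2\le2(2q+2\eta^2)+2q$. Moreover $E=(J-w)\circ N-w\circ H_0$, so convexity of the square gives $\|E\|_{O\setminus\Omega}^2\le\eta^2+q$.

Stage (iii) is a projection onto a convex set that contains $H_0$. Hence

$$\|\hat H-H_0\|_O^2\le\|E\|_O^2\le7q+5\eta^2 .$$

By Lemma 2.4, $X^+-L_0=\hat H-H_0\in26\Delta\mathcal H$. Condition (A1) now gives

$$\|X^+-L_0\|_F^2\le(5600+676)\,\theta\Delta^2+5\eta^2\le\Delta^2/4 .\qquad\square$$

The last lemma iterates such a step without knowledge of the noise level.

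**Lemma 2.6.** *Let $x_*$ be a point of a normed space with $\|x_*\|\le R_0$. Suppose that a map $(x,\Delta)\mapsto x^+$ satisfies $\|x^+-x_*\|\le\Delta/2$ whenever $\|x-x_*\|\le\Delta$ and $\Delta\ge\Delta_*$.*

*Start from $x_0=0$ and put $\Delta_t=2^{-t}R_0$. Set $x_{t+1}=x_t^+$ if $\|x_t^+-x_t\|\le3\Delta_t/2$, and $x_{t+1}=x_t$ otherwise. Stop as soon as $\Delta_t\le\varepsilon$. Then the output is within $\max\{4\Delta_*,\varepsilon\}$ of $x_*$.*

*Proof.* As long as $\Delta_t\ge\Delta_*$, induction shows that the step is accepted and that $\|x_{t+1}-x_*\|\le\Delta_{t+1}$. If this lasts until the end, the error is at most $\varepsilon$. Otherwise, let $t$ be the first index with $\Delta_t<\Delta_*$. Then $\|x_t-x_*\|\le\Delta_t$, and all later steps have total length at most $3\Delta_t$. □

### 2.3. Proof of Theorem 2.1

*Proof.* Let $\mathsf D(Y,\varepsilon)$ be the output of the iteration in Lemma 2.6 for the step $X\mapsto X^+$. Proposition 2.1 allows $\Delta_*=6\eta$. So, for every admissible pair and every $Y$,

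$$\|\mathsf D(Y,\varepsilon)-L_0\|_F\le\max\big\{24\|Y-L_0\|_{O\setminus\Omega},\ \varepsilon\big\}. \tag{2.10}$$

Take $\hat L=\mathsf D(Y,\varepsilon)$ and apply Lemma 2.3. □

## 3. Oracle Inequalities for Gaussian Noise

The bound (2.10) holds for all inputs at once. We may therefore apply $\mathsf D$ to matrices that were themselves computed from the data. This is how the Gaussian noise is averaged out.

**Theorem 3.1.** *Consider the model (1.1) with a $(\mu,r)$-incoherent $L_0$, where $O$ contains each position independently with probability $p$. Suppose that the pairs $(S_0(i,j),e_{ij})$ are independent of each other and of $O$, that $e_{ij}\sim N(0,\sigma^2)$, and that $\mathbb P(S_0(i,j)\ne0)\le\rho$. Let $\rho\ge1/n$, and assume (1.5) with $2\rho$ in place of $\rho$.*

*There is a polynomial-time estimator, using $\sigma$ and $\rho$, such that with probability at least $1-Cn^{-3}$,*

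$$\|\hat L-L_0\|_F^2\le C\sum_j\min\Big\{\sigma_j^2(L_0),\frac{n\sigma^2}{p}\Big\}+Cn^2\sigma^2\rho^2\log\frac1\rho+\varepsilon^2. \tag{3.1}$$

*If each $S_0(i,j)+e_{ij}$ has a symmetric distribution, the second term can be omitted.*

**Theorem 3.2.** *Consider the model (1.2), where $\mathcal A$ has independent $N(0,1/m)$ coefficients and $e\sim N(0,\sigma^2I_m)$ is independent of $\mathcal A$. Let $L_0$ be $(\mu,r)$-incoherent. Let $S_0$ be any $s$-sparse matrix supported in the set $\Omega$ of the $(1,\rho)$ model. Assume either (1.5) with $p=1$, or $\Omega_1=\emptyset$. Suppose that*

$$m\ge C\big(rn+s\log(en^2/s)\big).$$

*There is a polynomial-time estimator, using $r$, $s$ and $\sigma$, such that with probability at least $1-Cn^{-3}$,*

$$\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\le C\sum_j\min\{\sigma_j^2(L_0),n\sigma^2\}+C\sum_{i,j}\min\{S_0(i,j)^2,\sigma^2\log n\}+\varepsilon^2 .$$

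**Theorem 3.3.** *Let $n$ be large, $m=\lceil n^2/2\rceil$ and $\sigma>0$. There is a pair $(L_0,S_0)$ that satisfies the assumptions of Theorem 3.2 with $\mu=2$ and $\Omega_1=\emptyset$, and for which the right side of (1.4) is $O(\sigma^2n^{4/3}\log n)$. With probability at least $1-Ce^{-cn}$, for all $\lambda,\tau>0$, every solution of (1.3) satisfies*

$$\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\ge c\,\sigma^2n^{5/3}.$$

**Remark 3.1.** With $S_0=0$ and $\rho=1/n$, Theorem 3.1 gives the Candès–Plan oracle bound from $O(\mu rn\log^3n)$ sampled entries. No lower bound on $\sigma_r(L_0)$ is required.

**Remark 3.2.** Without symmetry, the second term of (3.1) is necessary up to its logarithm. The laws $N(0,\sigma^2)$ and $N(\rho\sigma,\sigma^2)$ are within total variation distance $\rho$. So the matrices $0$ and $\rho\sigma J$ can produce identically distributed data.

### 3.1. An auxiliary inequality

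Let $\bar L$ have rank $k$ and let $\bar S$ be $l$-sparse. For all $L'$ and $S'$,

$$\begin{aligned}\|L'-\bar L\|_*+\|\bar L\|_*-\|L'\|_*&\le3\sqrt k\,\|L'-\bar L\|_F,\\ \|S'-\bar S\|_1+\|\bar S\|_1-\|S'\|_1&\le2\sqrt l\,\|S'-\bar S\|_F .\end{aligned} \tag{3.2}$$

Indeed, write $L'-\bar L=H_1+H_2$, where $H_1$ is the projection onto the tangent space at $\bar L$. Then $H_1$ has rank at most $2k$, and $\|\bar L+H_2\|_*=\|\bar L\|_*+\|H_2\|_*$. The left side of the first inequality is therefore at most $2\|H_1\|_*\le2\sqrt{2k}\,\|H_1\|_F$. The second inequality follows in the same way, by splitting along the support of $\bar S$.

Below, $\bar L$ is obtained from $L_0$ by deleting the singular values that are at most $\lambda$. Thus $\bar L-L_0\in T$ and

$$\|\bar L-L_0\|_F^2+\lambda^2\operatorname{rank}\bar L=\sum_j\min\{\sigma_j^2(L_0),\lambda^2\}. \tag{3.3}$$

### 3.2. Proof of Theorem 3.1

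*Proof.* Put $W=S_0+e$ and $\tau=\sigma\sqrt{2\log(1/\rho)}$, and let

$$\Omega=\{(i,j)\in O:\ |W_{ij}|>\tau\}.$$

Positions belong to $\Omega$ independently with probability at most $2\rho p$. By Lemma 2.3, we may assume that $\Omega\subset O$ is admissible.

Let $h$ be the Huber function with derivative $\psi(u)=\max\{-2\tau,\min\{u,2\tau\}\}$. Applying $\psi$ entrywise, write

$$p^{-1}1_O\circ\psi(W)=\Lambda+\Gamma,\qquad \Lambda=\mathbb E\psi(W).$$

Since $\mathbb E\psi(e_{ij})=0$, we have $\|\Lambda\|_\infty\le4\tau\rho$. In the symmetric case $\Lambda=0$. The entries of $\Gamma$ are independent, centered and bounded by $4\tau/p$, and their variances are at most $(\sigma^2+4\rho\tau^2)/p\le C\sigma^2/p$. Also $\tau\le\sigma\sqrt{2\log n}$ and $np\ge\log^3n$. By (2.4), we may assume that

$$\|\Gamma\|\le\lambda:=C\sigma\sqrt{n/p}.$$

Put $\mathcal R=\sum_j\min\{\sigma_j^2(L_0),\lambda^2\}+\|\Lambda\|_F^2$.

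Given $(X,\Delta)$, define a step as follows. Compute

$$L'\in\arg\min\Big\{p^{-1}\sum_Oh(Y_{ij}-L_{ij})+\lambda\|L\|_*:\ \|L-X\|_F\le2\Delta\Big\}.$$

For $(i,j)\in O$, let $Y'_{ij}$ be the point of $[Y_{ij}-\tau,Y_{ij}+\tau]$ nearest to $L'_{ij}$. Return $\mathsf D(Y',\Delta/2)$.

Suppose that $\|X-L_0\|_F\le\Delta$ and $\Delta^2\ge\mathcal R$. By (3.3), $\bar L$ is feasible, so $\|L'-\bar L\|_F\le4\Delta$. For all real $x$ and $u$,

$$\tfrac12\min\{u^2,\tau^2\}\,1_{\{|x|\le\tau\}}\le h(x-u)-h(x)+\psi(x)u\le\tfrac12u^2 .$$

Put $H=L'-L_0$, and compare the objective values at $L'$ and $\bar L$. Using (A1), (3.2) and (3.3), we get

$$\begin{aligned}\frac1{2p}\sum_{O\setminus\Omega}\min\{H_{ij}^2,\tau^2\}&\le\tfrac12\|\bar L-L_0\|_O^2+\langle\Lambda+\Gamma,L'-\bar L\rangle+\lambda\big(\|\bar L\|_*-\|L'\|_*\big)\\&\le\mathcal R+4\Delta\sqrt{\mathcal R}+12\Delta\sqrt{\mathcal R}\ \le\ 17\Delta\sqrt{\mathcal R}.\end{aligned}$$

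For $(i,j)\in O\setminus\Omega$, the interval $[Y_{ij}-\tau,Y_{ij}+\tau]$ contains $L_0(i,j)$. Hence $|Y'_{ij}-L_0(i,j)|\le\min\{|H_{ij}|,2\tau\}$, and

$$\|Y'-L_0\|_{O\setminus\Omega}^2\le136\,\Delta\sqrt{\mathcal R}.$$

By (2.10), the step returns a matrix within $\Delta/2$ of $L_0$ whenever $\Delta\ge C\sqrt{\mathcal R}$. Lemma 2.6 then gives an estimator with error at most $\max\{4C\sqrt{\mathcal R},\varepsilon\}$. Since $\|\Lambda\|_F^2\le32n^2\sigma^2\rho^2\log(1/\rho)$, this proves (3.1). □

### 3.3. Proof of Theorem 3.2

*Proof.* We use $\mathsf D$ with $p=1$ and with $O$ equal to the set of all positions. By Lemma 2.3, we may assume admissibility. Define

$$\mathcal B=\{H:\|H\|_F\le1,\ \|H\|_*\le\sqrt{2r}\},\qquad\mathcal C=\{G:\|G\|_F\le1,\ \|G\|_1\le\sqrt{2s}\}.$$

Their Gaussian widths are at most $C\sqrt{rn}$ and $C\sqrt{s\log(en^2/s)}$, respectively [29]. For a symmetric set of radius at most $2$ and Gaussian width $\omega$, the matrix deviation inequality [26] states that

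$$\sup_H\big|\|\mathcal A(H)\|_2-\|H\|_F\big|\le C(\omega+t)/\sqrt m$$

with probability at least $1-2e^{-t^2}$. Taking $t=\sqrt n$, we may assume that

$$\big|\|\mathcal A(H)\|_2^2-\|H\|_F^2\big|\le\delta:=10^{-6}\qquad\text{for all }H\in\mathcal B+\mathcal C. \tag{3.4}$$

Given $e$, the matrix $\mathcal A^*(e)$ has independent $N(0,\|e\|_2^2/m)$ entries. So with probability at least $1-Cn^{-3}$,

$$\|\mathcal A^*(e)\|\le\lambda:=6\sigma\sqrt n,\qquad\|\mathcal A^*(e)\|_\infty\le\tau:=8\sigma\sqrt{\log n}. \tag{3.5}$$

Let $\bar S$ keep the entries of $S_0$ that exceed $\tau$ in absolute value, and put

$$\mathcal R=\sum_j\min\{\sigma_j^2(L_0),\lambda^2\}+\sum_{i,j}\min\{S_0(i,j)^2,\tau^2\}.$$

We define a step on pairs $(L,S)$ in which $L$ has rank at most $r$ and $S$ is $s$-sparse. Let $(L',S')$ minimize the objective in (1.3) over $(L+2\Delta\mathcal B)\times(S+2\Delta\mathcal C)$. Put $M'=L'+S'$ and $X=\mathsf D(M',\Delta/10)$. Return a best rank-$r$ approximation of $X$ and a best $s$-sparse approximation of $M'-X$.

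Suppose that $\|L-L_0\|_F^2+\|S-S_0\|_F^2\le\Delta^2$ and $\Delta^2\ge\mathcal R$. Then $(\bar L,\bar S)$ is feasible. Write $M_0=L_0+S_0$ and $\bar M=\bar L+\bar S$. Comparing objective values and using (3.5) and (3.2), we get

$$\tfrac12\|\mathcal A(M'-M_0)\|_2^2\le\tfrac12\|\mathcal A(\bar M-M_0)\|_2^2+(3+2)\sqrt{\mathcal R}\cdot4\Delta .$$

We have $M'-M_0\in3\Delta(\mathcal B+\mathcal C)$ and $\bar M-M_0\in\Delta(\mathcal B+\mathcal C)$, and also $\|\bar M-M_0\|_F^2\le2\mathcal R$. Thus (3.4) gives

$$\|M'-M_0\|_F^2\le10\delta\Delta^2+42\Delta\sqrt{\mathcal R}\le(\Delta/200)^2$$

whenever $\Delta\ge C\sqrt{\mathcal R}$.

Outside $\Omega$, the matrices $M'-L_0$ and $M'-M_0$ agree. By (2.10), $\|X-L_0\|_F\le0.12\Delta$, and hence $\|M'-X-S_0\|_F\le0.125\Delta$. Passing to best approximations at most doubles each error. So the new pair is within $\Delta/2$ of $(L_0,S_0)$ in the Euclidean norm on pairs. Lemma 2.6, with $\Delta_*=C\sqrt{\mathcal R}$, completes the proof. □

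### 3.4. Proof of Theorem 3.3

*Proof.* Let $r=\lfloor n^{1/3}\rfloor$, $k=\lfloor c_0n/(2r)\rfloor$ and $a=n\sigma$. Let $L_0$ consist of $r$ diagonal blocks of order $\lfloor n/r\rfloor$ with all entries equal to $a$. Let $S_0$ equal $a$ on one $k\times k$ block and vanish elsewhere. Then $L_0$ is $(2,r)$-incoherent, and the support of $S_0$ is an allowed set $\Omega_2$. The right side of (1.4) is at most $\sigma^2(rn+k^2\log n)=O(\sigma^2n^{4/3}\log n)$.

Put $N=\mathcal A^*(e)$. With probability at least $1-Ce^{-cn}$, the operator norm of $\mathcal A$ is at most $3$, we have $\|N\|\le6\sigma\sqrt n$, and at least $cn^2$ entries of $N$ exceed $2\sigma$ in absolute value.

Let $(\hat L,\hat S)$ solve (1.3), and put

$$\xi=\|\hat L-L_0\|_F+\|\hat S-S_0\|_F,\qquad G=\mathcal A^*\big(b-\mathcal A(\hat L+\hat S)\big).$$

Then $\|G-N\|_F\le9\xi$. The optimality conditions say that $G\in\lambda\,\partial\|\hat L\|_*$ and $G\in\tau\,\partial\|\hat S\|_1$.

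If $\tau\le\sigma$, then $\|G\|_\infty\le\sigma$, and so $\xi\gtrsim n\sigma$. If $\xi\ge a$, there is also nothing to prove. We may thus assume that $\tau>\sigma$ and $\xi<a$.

In this case $\hat S$ is positive on the corrupted block. So $G$ equals $\tau$ there, and

$$\lambda\ge\|G\|\ge\tau k\ge\sigma k .$$

Moreover, $\hat L$ has rank at least $r$, because $\sigma_r(L_0)\ge a>\xi$. Hence $G$ has $r$ singular values equal to $\lambda$. By Weyl's inequality,

$$9\xi\ge\|G-N\|_F\ge\sqrt r\,\sigma\big(k-6\sqrt n\big)\gtrsim\sigma n^{5/6}.\qquad\square$$

## 4. Conclusions and Comments

We have shown that robust PCA and matrix completion admit polynomial-time estimators whose error is within an absolute constant of the oracle error, for every spectrum (Theorems 2.1 and 3.1). The inequality conjectured by Yin and Li holds for an estimator of this kind (Theorem 3.2). It fails for the convex model, because a penalty large enough to remove a block of errors biases every singular value of $L_0$ (Theorem 3.3).

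The results have several limits. The constants are not optimized, and the semidefinite programs are too large for practical use. The bounds are in the Frobenius norm only, whereas [14] also gives entrywise bounds. The evidence that the term $\rho\mu^2r^2$ is needed is conditional, and we gave it only for $p=1$. Finally, joint incoherence permits noiseless recovery with constant $\rho$ at ranks far above $\sqrt n$ [4]. We do not know whether (2.1) can be attained efficiently in that range.
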